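# Polylogarithmic-Time Monitoring of Probabilistic Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

An ordinary database can signal whenever a stored value leaves a prescribed range. We ask whether a Bayesian network can do the same for its posterior probabilities, although one observation may change all of them. Known dynamic algorithms return the belief of a named node in $O(\log N)$ time, but take linear time to learn which of the $N$ beliefs are out of range. For causal trees with binary variables, we give an exact, deterministic, linear-space data structure that absorbs evidence in $O(\log^2 N)$ time and lists the $\ell$ nodes that are out of range in $O(\log N+\ell\log^2 N)$ time. We then show that the restriction to binary causal trees is essential. Under the online matrix-vector conjecture, operations require time $N^{1/2-o(1)}$ once variables may have three values, or once binary variables may have two parents. For binary polytrees we give an algorithm with the matching exponent. As an application, we maintain the most probable value of every node of a binary causal tree in time nearly proportional to the number of values that change.

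## 1. Introduction

Probabilistic (Bayesian) networks are often used to track a system that cannot be observed directly. Sensor readings arrive as evidence, and the network supplies the posterior probability, or *belief*, of each hidden condition. Delcher, Grove, Kasif, and Pearl (1996) treated such a network as a database. For singly connected networks of size $N$, they showed how to change one piece of evidence, or retrieve one belief, in $O(\log N)$ time.

Two applications motivated their work. In one, a power plant is watched for likely failures. In the other, a protein is mutated repeatedly to see whether the predicted structure of other sites changes. In both, the user may have no idea which node to ask about. What the plant operator wants to know is whether *any* component has become too likely to fail, and inspecting every component takes linear time again.

We therefore give each node $X$ a closed *safe range* $I_X\subseteq[0,1]$. We write $Bel(X)=Pr(X=1\mid\text{evidence})$ and say that $X$ is *in alarm* if $Bel(X)\notin I_X$. A variable with more than two values may have one range for each value. We consider three operations.

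1. Update-Node: Replace the evidence at a leaf.
2. Set-Range: Replace the safe range of a node.
3. Report: List the nodes that are in alarm. Their number is denoted by $\ell$.

Pearl's (1988) algorithm performs Report in $O(N)$ time. Later work on adaptive inference retrieves the beliefs of specified nodes under more general changes (Acar, Ihler, Mettu, & Sümer, 2007; Papachristoudis & Fisher, 2015). The closest result we know is that of Sümer, Acar, Ihler, and Mettu (2011), who maintain a most probable *joint* configuration in time roughly proportional to the number of variables that change. Their problem has a discrete stopping rule: an unmodified region keeps its optimal configuration if its boundary variables keep theirs. Beliefs offer no such rule, since they typically all move. We know of no earlier sublinear bound for Report, even on a binary chain.

In this paper we show that binary causal trees can be monitored in $O(\log^2N)$ time per change and per alarm. The tree may have any shape, and the conditional probabilities are arbitrary. The algorithm rests on one structural fact. Cut a path into two parts, and ask which part is the first to exceed a limit as the belief at the top of the path rises. As the evidence below the path varies, the answer switches at most once. Sections 2 through 4 prove this and build the data structure.

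For updates and single-node queries, larger domains and polytrees cost only a constant factor. For monitoring they cost much more. Assuming the online matrix-vector (OMv) conjecture, Section 5 gives an $N^{1/2-o(1)}$ lower bound for causal trees with three-valued variables. The same bound holds in binary trees for finding the most probable of a set of sites. Section 6 proves this bound for binary polytrees, together with an $O(\sqrt N\log^2N)$ algorithm. Finally, Section 7 applies the main algorithm to site-by-site prediction.

Like Delcher et al., we count arithmetic operations on exact numbers. We also use comparisons and square roots. We make no claim about bit complexity or rounding error.

## 2. Causal Trees

In a causal tree every node has at most one parent, and each edge $X\to Y$ carries a matrix $M_{Y|X}$ with entries $Pr(Y=b\mid X=a)$. Evidence at a leaf $e$ is a nonnegative likelihood vector $\lambda(e)$. We assume throughout that the current evidence has positive probability. Until Section 5, all variables take values in $\{0,1\}$.

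Three normalizations simplify the presentation. First, by adding copies of nodes and dummy leaves, we give every internal node exactly two children. The added nodes have range $[0,1]$. Second, we place a constant node above the root, joined to it by a matrix whose rows both equal the prior. Every original node is then the lower end of exactly one edge.

Third, call a $2\times2$ matrix *monotone* if its entries and its determinant are nonnegative. Proceeding downward from the root, we exchange the names of the two values of $Y$ whenever $\det M_{Y|X}<0$, and translate its range and evidence accordingly. All edge matrices are then monotone. So are nonnegative diagonal matrices and products of monotone matrices. Zero entries and zero determinants are allowed.

### 2.1 Passing Beliefs Down a Path

We identify a nonzero likelihood vector $y=(y_0,y_1)$ with its ratio $y_1/y_0\in[0,\infty]$, and order vectors by this ratio. Call $y$ *admissible* for a monotone matrix $M$ if $My\ne0$. For such $y$, put

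$$q_a=\frac{M_{a1}\,y_1}{(My)_a}\quad(a=0,1),\qquad \Phi_M(m,y)=(1-m)\,q_0+m\,q_1\quad(0\le m\le1).$$

If $(My)_a=0$, we set $q_a=q_{1-a}$. The intended meaning is that $M$ describes a path, $m$ is the belief at its top, and $y$ summarizes the evidence beyond its bottom. Then $\Phi_M(m,y)$ is the belief at the bottom.

We need three properties. The first two are standard consequences of total positivity (Karlin, 1968), but we verify them because of the zeros.

The relation $y\le\hat y$ says that $\det[y,\hat y]\ge0$. Since $\det[My,M\hat y]=\det M\cdot\det[y,\hat y]$, multiplication by $M$ preserves the order.

Next, if both denominators are positive, then

$$q_1-q_0=\frac{y_0y_1\det M}{(My)_0(My)_1}\ge0,$$

and otherwise $q_1=q_0$. For $0<y<\infty$, the function $q_a$ of a nonzero row is nondecreasing in $y$, and a zero row copies the other row. If $y=0$ is admissible, both $q_a$ equal 0 there, and if $y=\infty$ is admissible, both equal 1. Thus $\Phi_M$ is nondecreasing in both arguments.

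Finally, let $PRy\ne0$, and compare $\Phi_{PR}(m,y)$ with $\Phi_R(\Phi_P(m,Ry),y)$. Both are affine in $m$, so it suffices to take $m=a\in\{0,1\}$. If $(PRy)_a>0$, the second expression is

$$\sum_{b:\,(Ry)_b>0}\frac{P_{ab}(Ry)_b}{(PRy)_a}\cdot\frac{R_{b1}y_1}{(Ry)_b}=\frac{(PR)_{a1}\,y_1}{(PRy)_a},$$

which is the first. If $(PRy)_a=0$, both expressions equal their values at $1-a$. We have proved:

**Lemma 1:** For monotone matrices and admissible vectors:

(a) $y\le\hat y$ implies $My\le M\hat y$;

(b) $\Phi_M(m,y)$ is nondecreasing in $m$ and in $y$;

(c) $\Phi_{PR}(m,y)=\Phi_R(\Phi_P(m,Ry),\,y)$.

We also need an inverse. Let $\Psi_M(r,y)$ be the largest $m\in[0,1]$ with $\Phi_M(m,y)\le r$, or $-1$ if there is none. Both $\Phi$ and $\Psi$ take constant time to evaluate.

### 2.2 Clusters

We use the same tree contraction as Delcher et al. (1996), which derives from Miller and Reif (1985) and Kosaraju and Delcher (1988). Let $X$ have parent $U$, a leaf child $e$, and another child $Z$. The Rake operation deletes $e$ and $X$, and replaces their three edges by one edge $U\to Z$.

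A round rakes every other leaf, apart from the two extreme leaves. It takes the chosen left children first and then the chosen right children, so that within each half of the round no two rakes share an edge. Round $i$ performs $O(N/2^i)$ rakes. After $O(\log N)$ rounds and one last rake, a single edge remains.

We record this process as a hierarchy of *clusters*. Each cluster $C$ has a top node, a bottom node and a monotone matrix $M_C$. There are three kinds.

1. An *edge atom* is an edge $U\to V$ of the uncontracted tree. It has matrix $M_{V|U}$ and range $I_V$.
2. A *branch atom* $[C',e]$ stands for a cluster $C'$ leading from a node $X$ to a raked leaf $e$. Its top and bottom are both $X$. Its matrix is $\mathrm{Diag}(M_{C'}\lambda(e))$, and its range is the set $\mathit{Safe}_{C'}(\lambda(e))$ defined below.
3. A *join* $A\circ B$ consists of an upper cluster $A$ followed by a lower cluster $B$. Its matrix is $M_AM_B$.

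If the edges $U\to X$, $X\to Z$ and $X\to e$ have clusters $C_1$, $C_2$ and $C'$, the rake gives the new edge the cluster $(C_1\circ[C',e])\circ C_2$. We regard $C'$ as the child of its branch atom. A cluster made in round $i$ then has height $O(i)$, and the whole hierarchy has height $O(\log N)$.

Expanding the joins of $C$, without opening branch atoms, gives a sequence of atoms that we call its *spine*. Let their matrices be $G_1,\dots,G_n$. For $y$ admissible for $M_C$, define

$$b_i(m,y)=\Phi_{G_1\cdots G_i}(m,\;G_{i+1}\cdots G_n\,y).$$

Let $\mathit{Safe}_C(y)$ be the set of $m\in[0,1]$ such that every $b_i(m,y)$ lies in the range of atom $i$. Each $b_i$ is affine in $m$, so this is a closed interval, possibly empty.

The current evidence assigns *boundary values* $(m,y)$ to every cluster, as follows.

- The final cluster receives $m=0$ and the likelihood vector of the surviving leaf.
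- If $A\circ B$ receives $(m,y)$, then $A$ receives $(m,M_By)$ and $B$ receives $(\Phi_{M_A}(m,M_By),\,y)$.
- If a branch atom $[C',e]$ with matrix $G$ receives $(m,y)$, then $C'$ receives $(\Phi_G(m,y),\lambda(e))$.

To interpret these values, extend the spine of $C$ to the maximal spine containing it, which ends at a leaf. Then $(M_C)_{ab}\,y_b$ is the probability, given top value $a$, of bottom value $b$ together with all evidence attached to that spine from $C$ onward. The other evidence is independent of these events given the top value. Hence $q_a$ is the posterior probability of bottom value 1 given top value $a$, whenever that top value is possible. By induction down the hierarchy, $m$ is the belief of the top node and $\Phi_{M_C}(m,y)$ is the belief of the bottom node. Since the evidence has positive probability, $y$ is admissible, and in particular $M_C\neq0$.

Say that $C$ *owns* the lower ends of all edge atoms beneath it in the hierarchy. The next statement is immediate for an edge atom. It passes to a branch atom by the definition of its range, and to a join by Lemma 1(c).

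**Lemma 2:** A cluster $C$ with boundary values $(m,y)$ owns no node in alarm if and only if $m\in \mathit{Safe}_C(y)$.

### 2.3 The Pivot of a Join

The endpoints of $\mathit{Safe}_C(y)$ can have many pieces as functions of $y$, so we cannot afford to rebuild them after each update. We now show that they can be stored implicitly.

Let $r_i$ be the upper end of the range of atom $i$, with $r_i=-1$ for an empty range. Call the inequalities $b_i(m,y)\le r_i$ the *constraints* of $C$. The *ceiling* $h_C(y)$ is the largest $m\in[0,1]$ that satisfies them all, or $-1$ if there is none. By Lemma 1, a value $m\in[0,1]$ satisfies the constraints exactly when $m\le h_C(y)$, and $h_C$ is nonincreasing.

The lower ends of the ranges define a *floor* in the same way, and $\mathit{Safe}_C(y)$ is the interval from floor to ceiling. Exchanging the values 0 and 1 at all nodes at once preserves monotone matrices and turns floors into ceilings. We therefore discuss only ceilings, and keep a mirror image of the structure for floors.

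A *part* of $C$ is a cluster $D$ reached from $C$ by descending through zero or more joins. Write $M_C=PM_DS$, where $P$ and $S$ are the products of the spine matrices before and after $D$. By Lemma 1(c), the constraints that come from $D$ hold exactly when

$$\Phi_P(m,M_DSy)\le h_D(Sy). \tag{1}$$

We say that $D$ *governs* $C$ at $y$ if every $m\in[0,1]$ satisfying (1) satisfies all the constraints of $C$. In that case

$$h_C(y)=\Psi_P\big(h_D(Sy),\,M_DSy\big). \tag{2}$$

The relation is transitive: if $D$ governs $C$ at $y$ and $D'$ governs $D$ at $Sy$, then $D'$ governs $C$ at $y$.

Now let $C=A\circ B$. We compare its two halves by what they require of the belief at the node where they meet. Writing $t^+=\max(t,0)$, define for admissible $y$

$$f(y)=\Phi_{M_A}\big(h_A(M_By)^+,\,M_By\big),\qquad g(y)=h_B(y).$$

If $f(y)\le g(y)$, then $A$ governs. Indeed, any $m\le h_A(M_By)$ in $[0,1]$ gives $\Phi_{M_A}(m,M_By)\le f(y)\le g(y)$, so it satisfies the constraints of $B$.

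If $f(y)>g(y)$, then $B$ governs. Indeed, any $m$ that violates a constraint of $A$ has $m\ge h_A(M_By)^+$. It gives $\Phi_{M_A}(m,M_By)\ge f(y)>g(y)$, so it also violates a constraint of $B$.

We know that $g$ is nonincreasing. The main point is that $f$ is nondecreasing, even though the ceiling inside it falls as $y$ grows. To prove this, take admissible $y\le\hat y$ and put

$$x=M_By,\qquad \hat x=M_B\hat y,\qquad m=h_A(x)^+,\qquad \hat m=h_A(\hat x)^+ .$$

Then $x\le\hat x$ and $\hat m\le m$. If $\hat m=m$, Lemma 1(b) gives $f(y)\le f(\hat y)$.

Otherwise $m>0$, so $m$ satisfies every constraint of $A$ at $x$. Take any $m'\in(\hat m,1]$. It violates some constraint $i$ of $A$ at $\hat x$, and therefore

$$b_i(m',\hat x)>r_i\ge b_i(m,x).$$

Let $R$ be the product of the matrices after atom $i$ in the spine of $A$. By Lemma 1(b) and (c),

$$\Phi_{M_A}(m',\hat x)=\Phi_R\big(b_i(m',\hat x),\hat x\big)\ \ge\ \Phi_R\big(b_i(m,x),x\big)=f(y).$$

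Letting $m'$ decrease to $\hat m$ gives $f(\hat y)\ge f(y)$. This establishes:

**Lemma 3:** For every join $C=A\circ B$, the function $f$ is nondecreasing and $g$ is nonincreasing. Hence there is a *pivot* $p_C\in[0,\infty]$ such that $f\le g$ at all admissible $y<p_C$, and $f>g$ at all admissible $y>p_C$. In the first case $A$ governs $C$, and in the second $B$ does.

The data structure stores the matrix of every cluster and the range of every atom. For each join it also stores a pivot $p_C$ and, if $p_C$ is admissible, the number $h_C(p_C)$. The total space is $O(N)$.

We note that pivots play the role of bridges in the dynamic convex hulls of Overmars and van Leeuwen (1981). Agarwal, Cohen, Halperin, and Mulzer (2019) extended that method to envelopes of curves that cross pairwise once. Those structures insert or delete one object at a time, whereas a single observation can move all of our constraints. Lemma 3 supplies a single-crossing property for beliefs. It does so in coordinates local to a cluster, so a pivot remains valid whatever happens outside that cluster.

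## 3. Example: A Chain

Consider the cluster $U\to X\to Y$, the join of two edge atoms. Let each edge copy its parent's value with probability $2/3$, and let $X$ and $Y$ both have range $[0,1/2]$.

At $y=1/2$, the evidence below $Y$ favors 0. Here $Bel(X)=2/7+30m/91$, so $X$ is safe for $m\le13/20$, while $Y$ is safe for every $m$. The upper edge governs.

At $y=2$, the node $X$ is safe for $m\le 7/20$, but $Y$ is in alarm for every $m$. The lower edge governs.

The pivot is $y=1$, where both nodes reach their limits at $m=1/2$. By Lemma 3, one such number would also suffice if the two edges were replaced by arbitrary clusters.

## 4. Performing Updates and Reports Efficiently

### 4.1 Ceiling Queries

To compute $h_C(y)$, we maintain a governing part $D$ and its matrices $P$ and $S$, starting from $D=C$. While $D$ is a join and $Sy\ne p_D$, we replace $D$ by the half that Lemma 3 selects.

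At the end, $h_D(Sy)$ is available in constant time. Either it is the stored value $h_D(p_D)$, or $D$ is an atom with matrix $G$ and upper limit $r$, and it equals $\Psi_G(r,Sy)$. Equation (2) then gives $h_C(y)$. Thus $\mathit{Safe}_C(y)$ can be computed in time proportional to the height of $C$.

### 4.2 Finding a Pivot

Suppose the structures for $A$ and $B$ are correct, and we need the pivot of $C=A\circ B$. We descend in $A$ and $B$ together, using the familiar prune-and-search method for two monotone functions (see Kirkpatrick & Snoeyink, 1995).

Every $y\in(0,\infty)$ is admissible, because $M_C\ne0$. We keep a nonempty open interval $J=(\alpha,\beta)\subseteq(0,\infty)$, a part $D_A$ of $A$ and a part $D_B$ of $B$, subject to two invariants:

1. $f\le g$ on $(0,\alpha]$, and $f>g$ on $[\beta,\infty)$.
2. For all $y\in J$, the part $D_A$ governs $A$ at $M_By$, and $D_B$ governs $B$ at $y$.

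On either side, let $D$ be the current part and let $S$ be the product of the matrices after it in the spine of $C$. The side is *settled* if $D$ is an atom, or if $Sy=p_D$ throughout $J$.

The map $y\mapsto Sy$ is constant on $J$ if $\det S=0$. Otherwise it is continuous and strictly increasing. So on an unsettled side, either $Sy$ stays strictly on one side of $p_D$ throughout $J$, or there is exactly one *break point* $y\in J$ with $Sy=p_D$. We can tell which case holds, and find the break point, in constant time.

By (2), we can evaluate a side's function ($f$ for $A$, and $g$ for $B$) in constant time at its break point. On a settled side we can do so anywhere in $J$. The search is given in Figure 1.

> *FUNCTION* Pivot $(A\circ B)$
>
> Start with $J=(0,\infty)$, $D_A=A$ and $D_B=B$. Repeat until both sides are settled:
>
> Case 1: Some unsettled side has no break point. Replace its part $D$ by the upper half of $D$ if $Sy<p_D$ on $J$, and by the lower half if $Sy>p_D$ on $J$.
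>
> Case 2: Otherwise, let $y_A$ and $y_B$ be the break points, where a settled side borrows the break point of the other side. If $f(y_A)\le g(y_B)$, set $\alpha=\min(y_A,y_B)$. If not, set $\beta=\max(y_A,y_B)$.

Figure 1: The search for a pivot, up to its final step.

Case 1 preserves the invariants by Lemma 3 and transitivity. In Case 2, if $f(y_A)\le g(y_B)$, the new $\alpha$ satisfies

$$f(\alpha)\le f(y_A)\le g(y_B)\le g(\alpha).$$

If not, the new $\beta$ satisfies $f(\beta)\ge f(y_A)>g(y_B)\ge g(\beta)$. Monotonicity then gives the first invariant, and shrinking $J$ cannot harm the second.

Case 2 removes the break point of an unsettled side from $J$, so it is always followed by Case 1. The number of steps is therefore at most twice the sum of the heights of $A$ and $B$.

For the final step, observe that each settled side has been reduced to a single constraint with a fixed limit. That constraint applies either at the bottom of an atom or, by (1), at the top of a join whose stored ceiling is in use. We thus have a factorization $M_C=P_1P_2P_3$ and numbers $r,r'$ such that, for $y\in J$, the constraints of $C$ coming from $A$ and from $B$ are respectively equivalent to

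$$\Phi_{P_1}(m,P_2P_3y)\le r\qquad\text{and}\qquad\Phi_{P_1P_2}(m,P_3y)\le r'.$$

The inequality $f(y)\le g(y)$ says that $m=h_A(M_By)^+$ satisfies the second of these. This $m$ is 0 if the first inequality fails at 0, and it is 1 if the first inequality holds at 1. Otherwise it makes the first inequality an equality. By Lemma 1(c), the truth of $f(y)\le g(y)$ is therefore determined by five comparisons:

$$\Phi_{P_1}(a,P_2P_3y)\le r,\qquad \Phi_{P_1P_2}(a,P_3y)\le r'\qquad(a=0,1),$$

$$\Phi_{P_2}(r,P_3y)\le r'.$$

The last is needed only if $r\ge0$.

Put $y=(1,t)$. Every denominator in the definition of $\Phi$ is linear in $t$, and is either positive for all $t>0$ or identically zero. After clearing denominators, the first four comparisons are linear in $t$ and the last is at most quadratic. Ignoring identically zero polynomials, their roots divide $J$ into at most seven open intervals.

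We test one point of each interval. Let $p_C$ be the right end of the last interval on which $f\le g$, or $\alpha$ if there is none. By the first invariant and the monotonicity of $f-g$, this is a pivot. If it is admissible, two ceiling queries give

$$h_C(p_C)=\min\big\{h_A(M_Bp_C),\ \Psi_{M_A}(h_B(p_C),M_Bp_C)\big\}.$$

**Lemma 4:** The data stored at a join can be computed from the data below it in time proportional to its height.

### 4.3 Updates

The data stored at a cluster depend only on the evidence and ranges recorded at or beneath it in the hierarchy. Set-Range changes one edge atom. Update-Node changes one branch atom, or else only the vector supplied to the final cluster.

In each case we recompute the changed atom and its $O(\log N)$ ancestors, from the bottom up. A branch atom is handled by Section 4.1 and a join by Lemma 4, so the total time is $O(\log^2N)$. Building all clusters in the same way takes $\sum_i O(iN/2^i)=O(N)$ time.

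### 4.4 Reports

Report starts at the final cluster and passes boundary values downward by the rules of Section 2.2. At each cluster it tests whether $m\in\mathit{Safe}_C(y)$, and returns if so. Otherwise it visits the children or, at an edge atom, outputs the lower end.

By Lemma 2, exactly the nodes in alarm are output. A test fails only at a cluster that owns one of them, so there are $O(1+\ell\log N)$ tests, each taking $O(\log N)$ time. Passing boundary values down to one edge atom, without tests, gives the belief of any named node. We have proved our main result.

**Theorem 5:** A causal tree with $N$ binary variables can be preprocessed in $O(N)$ time and space so that Update-Node and Set-Range take $O(\log^2N)$ time, and Report takes $O(\log N+\ell\log^2N)$ time. Retrieving one belief, or deciding whether any node is in alarm, takes $O(\log N)$ time. The algorithm is deterministic and all bounds are worst-case.

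## 5. Three Values, and the Most Probable Site

In the OMv problem we preprocess an $n\times n$ Boolean matrix $E$ in polynomial time. We then receive $n$ Boolean vectors $d$, and must output each Boolean product $Ed$ before seeing the next vector. The OMv conjecture says that for no $\varepsilon>0$ can the vectors be processed in total time $O(n^{3-\varepsilon})$, even with bounded-error randomization (Henzinger, Krinninger, Nanongkai, & Saranurak, 2015).

Certain "hinted" variants have recently been refuted (Alman & Vassilevska Williams, 2026), but to our knowledge the conjecture itself is open. It is usually posed for the word RAM. Our reductions use only $O(\log n)$-bit rationals and work in that model and in the arithmetic model alike. In each, the conclusion assumes the conjecture for that model.

Call a network of size $O(n^2)$ a *selector* for $E$ if it has the following properties.

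1. It has a *site* $W_{jt}$ for each entry $E_{jt}=1$.
2. Each row $j$ can be switched on or off with $O(1)$ updates.
3. Any column $s$ can be selected with $O(1)$ updates.
4. The nodes in alarm are exactly the sites $W_{js}$ in the selected column whose rows are on.

A selector computes $Ed$ as follows. Switch all rows on. For each $s$ with $d_s=1$, select $s$, call Report, and switch off the row of every reported site. The rows that end up off are those with $(Ed)_j=1$.

This uses $O(n)$ operations and reports at most $n$ nodes. If each operation and each reported node cost $O(N^{1/2-\varepsilon})$, then all $n$ vectors would take $O(n^{3-2\varepsilon})$ time, contradicting the conjecture.

We now build a selector with three-valued variables, numbering the columns $2,\dots,n+1$. The root $X$ is uniform on $\{0,1,2\}$ and has a child $Y_j$ for each row. With probability $1/2$ this child copies $X$, and otherwise it takes the value 2. Evidence on these nodes is entered through leaves that copy them.

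To switch row $j$ off, observe $Y_j=2$. This sends $X$ the likelihood $(1/2,1/2,1)$, which we cancel by entering $(2,2,1)$ at a leaf of $X$ reserved for row $j$. To switch it on, retract both.

To select $s$, enter the likelihood $(2,\,2s,\,s^2-s-1)$ at one more leaf of $X$. The distribution of $Y_j$ is then proportional to $(1,s,s^2)$ if row $j$ is on, and is $(0,0,1)$ if it is off.

The site $W_{jt}$ is a binary child of $Y_j$, with range $[0,1/2]$ and

$$Pr(W_{jt}=1\mid Y_j=a)=\frac12+\frac{w_a}{2t^2},\qquad (w_0,w_1,w_2)=\Big(\frac12-t^2,\ 2t,\ -1\Big).$$

These are probabilities because $|w_a|\le t^2$. All other ranges are $[0,1]$. If row $j$ is off, $Bel(W_{jt})<1/2$. If it is on, $Bel(W_{jt})-1/2$ has the sign of

$$w_0+w_1s+w_2s^2=\tfrac12-(s-t)^2,$$

which is positive exactly when $s=t$. The network is therefore a selector.

**Theorem 6:** Assume the OMv conjecture, and let $\varepsilon>0$. For causal trees with three-valued variables, no data structure with polynomial preprocessing supports Update-Node in amortized time $O(N^{1/2-\varepsilon})$ and Report in amortized time $O((\ell+1)N^{1/2-\varepsilon})$. This holds even for trees of depth two with fixed ranges.

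A similar construction shows that Theorem 5 depends on having the limits stored in advance. Suppose that instead we ask which of a fixed set of sites has the largest belief.

Let $X$ be binary and uniform, and let $Y_j$ copy $X$ with probability $1/2$ and otherwise be 0. Switch a row off by observing $Y_j=0$ and cancelling its effect on $X$ with the likelihood $(1,2)$. Number the columns $1,\dots,n$ and put $z_t=t/(2n)$. Select $s$ by entering $(n-s,s)$ at $X$, so that $Bel(Y_j)=z_s$ in every row that is on. Finally, let

$$Pr(W_{jt}=1\mid Y_j=a)=\tfrac12\,(1+2z_ta-z_t^2).$$

A site has belief $\frac12(1+z_s^2-(z_s-z_t)^2)$ if its row is on, and less than $1/2$ if it is off. So whenever column $s$ has a site in a row that is on, every site of largest belief is of that kind. We can simulate Report by asking for a site of largest belief, switching its row off if it is of that kind, and repeating until it is not. This again takes $O(n)$ operations per vector.

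**Proposition 7:** Assume the OMv conjecture, and let $\varepsilon>0$. For binary causal trees, no data structure with polynomial preprocessing can both absorb evidence and find a designated site of largest belief in amortized time $O(N^{1/2-\varepsilon})$.

## 6. Polytrees

A polytree is singly connected, but its nodes may have several parents. In a causal tree, a side branch depends on the belief of one node of the path, which is why a branch atom needs only an interval. A second parent of a node depends on the joint distribution of two consecutive nodes of the path. This is enough to build a selector from binary variables.

### 6.1 A Lower Bound

Take a chain $X_0\to X_1\to\dots\to X_{n^2}$ with $X_0$ uniform. Associate the entry $(j,t)$ with the link from $X_{i-1}$ to $X_i$, where $i=(j-1)n+t$. Each row thus occupies a segment of the chain. Put

$$z_t=\frac13+\frac{t}{6n},\qquad \delta=\frac1{72n^2},$$

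and let $\theta>0$ be a small number to be chosen below.

Give $X_i$ a second parent $W_{jt}$, a uniform binary root. Given $X_{i-1}=a$, the node $X_i$ differs from $a$ with probability $\theta(1+\gamma_a)$ if $W_{jt}=1$, and with probability $\theta(1-\gamma_a)$ if $W_{jt}=0$. Here $\gamma_0=2z_t$ and $\gamma_1=1$. Once the $W$'s are summed out, every link flips its value with probability $\theta$.

Let $u$ be the odds of $X_{i-1}$ given the evidence up to and including that node. Let $v$ be the likelihood ratio for $X_i$ of the evidence from $X_i$ onward. Summing over the four values of these two nodes gives

$$F:=\frac{2\,Bel(W_{jt})-1}{\theta}=\frac{(v-1)(2z_t-u)}{(1-\theta)(1+uv)+\theta(u+v)}. \tag{3}$$

If $E_{jt}=1$, we give $W_{jt}$ the range $[0,\frac12(1+\theta(z_t^2-\delta))]$, so that it is in alarm exactly when $F>z_t^2-\delta$. All other ranges are $[0,1]$.

To select $s$, put $z=z_s$ and enter the likelihood ratios $z$ at $X_0$ and $1/(1-z)$ at $X_{n^2}$. To switch a row off, enter the ratio $2$ at the first node of its segment and $1/2$ at the last, using two leaves reserved for that row. These two factors cancel for every link outside the segment.

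First compute $u$, $v$ and the right side of (3) with $\theta=0$. If row $j$ is on, then $u=z$ and $v=1/(1-z)$, so

$$F=z_t^2-(z-z_t)^2.$$

This equals $z_t^2$ if $s=t$, and is at most $z_t^2-2\delta$ otherwise. If row $j$ is off, then $u=2z$ and $v=1/(2-2z)$, so

$$F=(1-2z)(z-z_t)\le\tfrac1{18}\le z_t^2-2\delta.$$

Every site is thus on the required side of its limit, with margin at least $\delta$.

Now let $\theta$ be positive. The ideal ratios just computed all lie in $[1/3,2]$. A link changes the logarithm of any ratio in $[1/6,4]$ by $O(\theta)$, and evidence multiplies the true and ideal ratios by the same factor. By induction along the chain in each direction, the true $\log u$ and $\log v$ are within $O(n^2\theta)$ of their ideal values, provided $n^2\theta$ is below a suitable constant.

On this range the right side of (3) has bounded derivatives in $u$, $v$ and $\theta$. Hence $F$ changes by $O(n^2\theta)$. Taking $\theta=c/n^4$, for a small enough absolute rational constant $c>0$, makes the change less than $\delta$. The network is then a selector.

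**Theorem 8:** Under the OMv conjecture, the time bounds excluded in Theorem 6 are also impossible for polytrees with binary variables, at most two parents per node, and fixed ranges.

### 6.2 A Matching Algorithm

Suppose that variables have at most $k$ values, and that $k$ and the number of parents are bounded by constants. Form the tree with a vertex for each variable and each probability table, joining each table to its variables. By copying variables we make its degree bounded.

We divide this tree into pieces in the manner of Frederickson (1985). For a parameter $K$, mark $O(N/K)$ vertices whose removal leaves components of size at most $K$. Root the tree and also mark the lowest common ancestors of marked pairs, which at most doubles the number of marks. There are now $O(N/K)$ components, each with at most two edges to the rest of the tree.

Let $x$ and $y$ be the messages that enter a component along these edges, with a constant in place of a missing message. The outgoing messages are linear in the incoming ones, and each unnormalized belief inside is bilinear in them. All coefficients can be found in $O(K)$ time, by propagating the $k^2$ pairs of unit vectors. Each end of each range thus gives a matrix $Q$, and is violated exactly when $x^{\mathrm T}Qy>0$.

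An update rebuilds at most one component. Report computes all messages between components and marked vertices in $O(N/K)$ time, and checks the marked variables directly. It remains to find the violated matrices $Q$ in each component.

For $k=2$, scale the messages to $x=(1-\xi,\xi)$ and $y=(1-\eta,\eta)$. For each $\eta$, the values $\xi\in[0,1]$ with $x^{\mathrm T}Qy\le0$ form an interval. We give an empty interval lower end 2 and upper end $-1$. As functions of $\eta$, the two ends have $O(1)$ fractional-linear pieces, so any two such functions change order $O(1)$ times.

By the Davenport–Schinzel bounds, the minimum or maximum of $O(K)$ such functions has $O(K\log K)$ pieces, and divide and conquer computes it in $O(K\log^2K)$ time (Sharir & Agarwal, 1995). At every node of the recursion we keep the minimum of the upper ends and the maximum of the lower ends. Binary search then detects a violation in $O(\log K)$ time, and descending the recursion finds each one in $O(\log^2K)$ time. We take $K=\sqrt N$.

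For larger $k$, regard the matrices $Q$ as points in dimension $k^2$, so that the violated ones are those in a halfspace. After $O(K\log K)$ preprocessing, a partition tree lists them in time $K^{1-1/k^2}\log^{O(1)}K$ plus their number (Matoušek, 1992). We take $K=N^{k^2/(k^2+1)}$.

**Theorem 9:** In a binary polytree with a bounded number of parents per node, after $O(N\log^2N)$ preprocessing, Update-Node and Set-Range take $O(\sqrt N\log^2N)$ time and Report takes $O(\sqrt N\log N+\ell\log^2N)$ time. For any fixed domain size $k$, all three operations take $N^{1-1/(k^2+1)}\log^{O(1)}N$ time, plus $O(\ell)$ for Report.

## 7. Application: Keeping Site Predictions Current

A common way to predict a hidden sequence is to label each site with its own most probable value. This is called posterior decoding. In the mutation experiment of Delcher et al. (1996), one changes the evidence at one site and asks which predictions elsewhere have changed.

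Suppose the sites are binary, for instance helix and non-helix. Give a node the range $[0,1/2]$ if its current label is 0, and $[1/2,1]$ if it is 1. After an update, the nodes in alarm are exactly those whose labels are no longer most probable. We list them, reverse their labels, and call Set-Range for each. Theorem 5 gives:

**Corollary 10:** After $O(N)$ preprocessing, a posterior decoding of a binary causal tree can be maintained explicitly in $O((\ell+1)\log^2N)$ time per change of evidence, where $\ell$ is the number of labels that must change.

In particular, a mutation that changes no prediction is recognized as such in $O(\log^2N)$ time. No assumption is needed that its influence decays with distance.

## 8. Summary

This paper has shown that all the beliefs in a binary causal tree can be watched at once, for a logarithmic factor more than the cost of retrieving one. Under the OMv conjecture, a third value or a second parent raises the cost to $N^{1/2-o(1)}$ or more. For binary polytrees with boundedly many parents, the exponent $1/2$ is attained.

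Several questions remain. For three or more values, the exponents of Theorems 6 and 9 do not match. We do not know whether the update time of Theorem 5 can be reduced to $O(\log N)$. We have also not implemented the algorithm, and the behavior of the pivot search in floating-point arithmetic remains to be studied.

## References

Acar, U. A., Ihler, A. T., Mettu, R. R., & Sümer, Ö. (2007). Adaptive Bayesian inference. In *Advances in Neural Information Processing Systems 20*, pp. 1441–1448.

Agarwal, P. K., Cohen, R., Halperin, D., & Mulzer, W. (2019). Dynamic maintenance of the lower envelope of pseudo-lines. arXiv:1902.09565.

Alman, J., & Vassilevska Williams, V. (2026). Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs. arXiv:2610.06783.

Delcher, A. L., Grove, A. J., Kasif, S., & Pearl, J. (1996). Logarithmic-time updates and queries in probabilistic networks. *Journal of Artificial Intelligence Research*, *4*, 37–59.

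Frederickson, G. N. (1985). Data structures for on-line updating of minimum spanning trees, with applications. *SIAM Journal on Computing*, *14*, 781–798.

Henzinger, M., Krinninger, S., Nanongkai, D., & Saranurak, T. (2015). Unifying and strengthening hardness for dynamic problems via the online matrix-vector multiplication conjecture. In *Proc. 47th ACM Symposium on Theory of Computing*, pp. 21–30.

Karlin, S. (1968). *Total Positivity*. Stanford University Press.

Kirkpatrick, D., & Snoeyink, J. (1995). Tentative prune-and-search for computing fixed-points with applications to geometric computation. *Fundamenta Informaticae*, *22*, 353–370.

Kosaraju, S. R., & Delcher, A. L. (1988). Optimal parallel evaluation of tree-structured computations by raking. In *VLSI Algorithms and Architectures*, LNCS 319, pp. 101–110.

Matoušek, J. (1992). Efficient partition trees. *Discrete & Computational Geometry*, *8*, 315–334.

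Miller, G. L., & Reif, J. (1985). Parallel tree contraction and its application. In *Proc. 26th IEEE Symposium on Foundations of Computer Science*, pp. 478–489.

Overmars, M. H., & van Leeuwen, J. (1981). Maintenance of configurations in the plane. *Journal of Computer and System Sciences*, *23*, 166–204.

Papachristoudis, G., & Fisher, J. W., III (2015). Adaptive belief propagation. In *Proc. 32nd International Conference on Machine Learning*.

Pearl, J. (1988). *Probabilistic Reasoning in Intelligent Systems*. Morgan Kaufmann.

Sharir, M., & Agarwal, P. K. (1995). *Davenport–Schinzel Sequences and Their Geometric Applications*. Cambridge University Press.

Sümer, Ö., Acar, U. A., Ihler, A. T., & Mettu, R. R. (2011). Adaptive exact inference in graphical models. *Journal of Machine Learning Research*, *12*, 3147–3186.
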